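# Worst-Case Convergence of Inhomogeneous Restarted GMRES for Matrices with Positive Definite Hermitian Part

Claude

*Autonomous unpublished manuscript*

## Abstract

Grcar's inhomogeneous form of restarted gmres($k$) frees the coefficient of the current iterate. Its worst-case convergence is determined for matrices with positive definite Hermitian part, in terms of a condition number $G$ weighted by the right hand side. The worst case is over systems and initial guesses, for $G$ above a constant depending on $k$. After $n\ge G^2$ steps, the relative residual has exact order $G/\sqrt n$ for degree $k=1$, but only the square root of this for each fixed $k\ge2$. One explicit system of order $N$ is solved in $N$ steps by the inhomogeneous method of degree 1, while ordinary gmres($k$) needs order $N^2$ steps for each fixed $k$. Finally, appending one scalar equation, scaled by two condition estimates and renewed periodically, reduces the worst-case work of the degree 1 method from quadratic to linear in a condition number of the matrix. No polynomial method does better, apart from a constant factor.

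## 1. Introduction

This paper determines how much restarted gmres can gain by giving up its consistency condition.

Grcar [9] noticed that a method which minimizes the residual has no need to make the coefficients of its old iterates sum to 1. He called the unconstrained methods *inhomogeneous*. He found by experiment that they can outperform the originals, and he left their convergence rate as an open question. His Theorem 1 applies to them, but gives the same bound with or without the constraint.

There are four results. All assume exact arithmetic and a matrix with positive definite Hermitian part. They use a condition number $\chi$ of the matrix and a weighted condition number $G\le\chi$ of the system, both defined in Section 2.

First, the inhomogeneous method of degree 1 has relative residual at most $23\,G/\sqrt n$ after $n$ steps, from any initial guess. For large $G$ and the worst initial guess, only the constant can be improved.

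Second, raising the degree destroys this rate. In the same worst-case sense, each fixed degree $k\ge2$ has exact order $(G/\sqrt n)^{1/2}$ once $n\ge G^2$.

Third, on a shifted cyclic matrix of order $N$, with a coordinate vector for right hand side and zero initial guess, the inhomogeneous method of degree 1 duplicates unrestarted gmres and terminates at step $N$. Ordinary gmres($k$) needs order $N^2$ steps for each fixed $k$.

Fourth, the inhomogeneous method of degree 1 can need order $\chi^2$ steps to halve the residual, but it needs only $O(\chi)$ after one properly scaled scalar equation is appended. The scaling requires two condition estimates. Order $\chi$ is the worst-case limit for all polynomial methods.

A survey comes first, then the convergence rates, then the example, and then the appended equation. The proofs are collected in an appendix.

The closest ideas come from Halpern's iteration [10]. With prescribed coefficients it already halves the residual in $O(\chi)$ steps [4] [14], so that count is not new. What is new is that Grcar's least squares coefficients can produce the same acceleration, along with the exact limits described above.

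## 2. Survey

The equations are $Ax=y$ with $y\ne0$, the residuals are $r_n=y-Ax_n$, and unmarked norms are 2-norms. Numbers may be complex. Unless stated otherwise, the Hermitian part $H=(A+A^*)/2$ is positive definite.

Let $\nu>0$ be the smallest eigenvalue of the Hermitian part of $A^{-1}$. Equivalently, $\nu$ is the largest number with
$$\operatorname{Re}\,v^*Av\ge\nu\|Av\|^2\quad\text{for all }v.$$
The two condition numbers are
$$\chi=\frac{\|A^{-1}\|}{\nu},\qquad G=\sup_{\beta>0}\frac{|y^*(A+\beta I)^{-1}y|}{\nu\|y\|^2}.$$
They are unchanged by positive scaling of $A$, and $1\le G\le\chi$. The first inequality follows by letting $\beta\to0$, and the second from $\|(A+\beta I)v\|\ge\|Av\|$.

For Hermitian matrices, $\chi$ is the usual condition number, and $G$ is the average of $\lambda_{\max}/\lambda$ weighted by the squared components of $y$. Thus $G$ can stay bounded while $\chi$ grows.

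### 2a. Methods That Minimize the Residual

> **Gmres($k$), 1986.** Choose $x_{n+1}$ to minimize $\|r_{n+1}\|$ over
> $$x_n+\operatorname{span}\{r_n,\ Ar_n,\ \ldots,\ A^{k-1}r_n\}.$$

This is the restarted method of Saad and Schultz [17]. A step here means a whole cycle. Eisenstat, Elman and Schultz [6] bound its convergence by means of $\lambda_{\min}(H)/\|A\|$, and Grcar's Theorem 1 extends their bound from $A$ to polynomials of $A$. Starke [18] and Eiermann and Ernst [5] have the sharper bound
$$\|r_{n+1}\|^2\le\bigl(1-\nu\lambda_{\min}(H)\bigr)\|r_n\|^2 .$$
The product $\nu\lambda_{\min}(H)$ is at least $\chi^{-2}$, with equality when $I-A$ is unitary. The guarantee is therefore $O(\chi^2)$ steps to halve the residual.

> **Un-gmres($k$), 1989.** Choose $x_{n+1}$ to minimize $\|r_{n+1}\|$ over
> $$\operatorname{span}\{x_n,\ r_n,\ Ar_n,\ \ldots,\ A^{k-1}r_n\}.$$

This is Grcar's inhomogeneous method [9]. It needs no extra multiplications by $A$, because $Ax_n=y-r_n$. It inherits the bounds above, and no better general bound seems to have been published. Imakura, Li and Zhang [12] study closely related enlargements of the gmres space. Rescaling the current approximation also appears in greedy approximation, where Petrova [16] uses it to improve convergence rates.

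### 2b. Anchored Methods

> **Halpern's Iteration, (1967) 2021.** From $x_0=0$ compute
> $$x_{n+1}=\frac{n+1}{n+2}\,(x_n+2\nu r_n).$$

This is an inhomogeneous method of degree 1 with prescribed coefficients. Lieder's theorem [14] gives $\|r_n\|\le\chi\|y\|/(n+1)$, and Diakonikolas [4] obtains linear convergence by restarting such iterations. Yoon and Ryu [19] combine anchoring with the extragradient step of Korpelevich [13].

There are adaptive rules for the coefficients [1] [11], but they are designed to preserve an error estimate and do not minimize the residual. Anchoring is known to be related to the shifted operator $A+\beta I$, see [2], and that relation guides the proof of Theorem 1.

## 3. Convergence Rates

The first theorem gives bounds that depend on neither the initial guess nor the order of the matrix. The matrix need not be normal.

> **Theorem 1.** Let $A$ have positive definite Hermitian part, let $x_0$ be arbitrary, and let $n\ge1$.
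>
> (a) Un-gmres(1) satisfies
> $$\|r_n\|\le\frac{23\,G}{\sqrt n}\,\|y\|.$$
>
> (b) If every step of a method minimizes $\|r_{n+1}\|$ over a linear space containing $x_n$ and $r_n$, then
> $$\|r_n\|\le\left(\frac{3\,G}{\sqrt n}\right)^{1/2}\|y\|.$$

Part (b) covers un-gmres($k$), Grcar's un-orthomin($m$), and his full inhomogeneous oc($k,m$) methods that minimize the residual. It is natural to expect the larger spaces to satisfy part (a) as well. The next theorem shows that those of un-gmres($k$) do not.

> **Theorem 2.** For each $k\ge1$ there are positive constants $c_k$ and $\Gamma_k$ with the following property. Given $\Gamma\ge\Gamma_k$ and $n\ge1$, there are a real normal matrix $A$ of order $\max(5,2k+1)$ with positive definite Hermitian part, a real $y$ with $G\le\Gamma$, and a real $x_0$, for which un-gmres($k$) has
> $$\frac{\|r_n\|}{\|y\|}\ \ge\ \begin{cases}c_1\min\left(1,\ \Gamma/\sqrt n\right)&\text{if }k=1,\\[1ex] c_k\min\left(1,\ \Gamma/\sqrt n\right)^{1/2}&\text{if }k\ge2.\end{cases}$$
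> There are also matrices of this kind with arbitrarily large $\chi$, and choices of $y$ and $x_0$, for which $\|r_n\|>\|r_0\|/2$ whenever $n\le c_k\chi^2$.

Table 1 restates the two theorems as step counts.

**Table 1.** *Worst-case steps to reach a small relative residual $\varepsilon$, over all initial guesses and all systems with $G\le\Gamma$, where $\Gamma\ge\Gamma_k$. Factors depending only on $k$ are omitted.*

| method | steps |
|---|---|
| un-gmres(1) | $\Gamma^2/\varepsilon^2$ |
| un-gmres($k$), $k\ge2$ | $\Gamma^2/\varepsilon^4$ |

The difference comes from the coefficient of $r_n$ in $x_{n+1}$. For degree 1 its real part is at least $\nu$. This steady motion would carry the residual away from orthogonality with $Ax_n$, and the rescaling that restores orthogonality also reduces the norm. For higher degrees, the examples hold the coefficient near zero.

Embree [7] found small systems that ordinary gmres(1) solves while gmres(2) stagnates. The reversal in Table 1 is of another kind. It concerns worst-case rates on a class where all the methods converge.

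The examples of Theorem 2 use specially chosen initial guesses. Whether the same lower bounds hold for $x_0=0$ is not decided here. Neither theorem addresses an indefinite Hermitian part.

## 4. An Example

This section compares the methods with and without the consistency condition on one system, starting from zero. Let $e_1,\ldots,e_N$ be the coordinate vectors and let
$$Se_j=e_{j+1}\quad(j<N),\qquad Se_N=-e_1,\qquad A=I-S,\qquad y=e_1 .$$
The matrix is an upwind difference with antiperiodic boundary conditions. It is real and normal, with $\nu=1/2$ and $\chi=1/\sin(\pi/2N)\le N$. Moreover $G\le2$, because
$$y^*(A+\beta I)^{-1}y=\frac{(1+\beta)^{N-1}}{(1+\beta)^N+1}.$$

> **Theorem 3.** For this system with $N\ge2$ and $x_0=0$, un-gmres(1) has the same iterates as unrestarted gmres, and
> $$\|r_n\|^2=\frac1{n+1}\quad(n<N),\qquad r_N=0.$$
> For every $k\ge1$, ordinary gmres($k$) has
> $$\|r_n\|^2\ge\frac1{7\cdot2^k\sqrt{nk}}\qquad\text{whenever }1\le nk\le\frac{N^2}{5\cdot4^k}.$$

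The product $nk$ counts multiplications by $A$. For large $N$, freeing one coefficient therefore saves more work than any fixed restart length. The dependence of the constants on $k$ is not claimed to be sharp.

## 5. One More Equation

The residuals of a homogeneous method depend on $y$ and $x_0$ only through $r_0$. Such a method never notices an extra, uncoupled equation that the initial guess already satisfies. An inhomogeneous method does notice, because the equation enters the rescaling of $x_n$. The extra equation can be chosen to make $G\le2$.

> **Theorem 4.** Let $A$ have positive definite Hermitian part, and suppose $0<\nu_0\le\nu$ and $\chi_0\ge\|A^{-1}\|/\nu_0$. Let $x$ have residual $r\ne0$, and put $M=\sqrt{\chi_0}\,\|r\|$. Apply $n\ge1$ steps of un-gmres(1) to
> $$\begin{bmatrix}A&0\\0&1/\nu_0\end{bmatrix}\begin{bmatrix}u\\ \xi\end{bmatrix}=\begin{bmatrix}r\\ M\end{bmatrix}$$
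> from $u_0=0$, $\xi_0=\nu_0M$. Then
> $$\|y-A(x+u_n)\|\le\min\left(1,\ 46\sqrt{\chi_0/n}\right)\|r\|.$$

The residual is halved in $O(\chi_0)$ steps, and repeating the construction from $x+u_n$ gives linear convergence. With exact estimates the count is $O(\chi)$, where Theorem 2 shows that order $\chi^2$ can be needed without the extra equation. The constants have not been optimized, and no claim is made about practical speed.

The hypothesis of Grcar's Theorem 1 is that some polynomial $P(A)$ with $P(0)=0$ has definite Hermitian part. If $K$ is $\|P(A)\|$ divided by the smallest magnitude of an eigenvalue of that Hermitian part, then his bound halves the residual in $O(K^2)$ steps. The next statement replaces $K^2$ by the ordinary condition number $\kappa\le K$, at the cost of doubling the degree.

> **Corollary to Theorem 4.** Let $A$ be any square matrix, and let $P$ have degree at most $k$ with $P(0)=0$. Suppose $B=P(A)$ is nonsingular, has positive semidefinite Hermitian part, and is scaled so $\|B\|=1$. Put $\kappa=\|B^{-1}\|$. Then Theorem 4 applies to $B-B^2/2$ with $\nu_0=1/3$ and $\chi_0=6\kappa$, and it halves any residual of $Ax=y$ with $O(k\kappa)$ multiplications by $A$.

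Linear dependence on the condition number cannot be improved. The following bound is of a classical kind [15] and is included only for completeness.

> **Proposition.** For every $\chi>1$ and $n\ge1$ there are a normal matrix $A$ with positive definite Hermitian part and $\|A^{-1}\|/\nu=\|A\|\,\|A^{-1}\|=\chi$, and a vector $y\neq 0$, such that every $x\in\operatorname{span}\{y,Ay,\ldots,A^{n-1}y\}$ has
> $$\|y-Ax\|^2\ge\left(\frac{\chi-1}{\chi+1}\right)^n\|y\|^2.$$

## References

[1] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[2] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905 (2026).

[3] M. J. Colbrook, G. Stepaniants and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659 (2026).

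[4] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Conference on Learning Theory, 2020.

[5] M. Eiermann and O. G. Ernst, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numerica, **10**:251–312 (2001).

[6] S. C. Eisenstat, H. C. Elman and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM Journal on Numerical Analysis, **20**:345–357 (1983).

[7] M. Embree, *The tortoise and the hare restart GMRES*, SIAM Review, **45**:259–266 (2003).

[8] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numerische Mathematik, **11**:57–76 (1968).

[9] J. F. Grcar, *Operator coefficient methods for linear equations*, Sandia National Laboratories Report SAND89-8691, 1989. Also arXiv:1203.2390 (2012).

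[10] B. Halpern, *Fixed points of nonexpanding maps*, Bulletin of the American Mathematical Society, **73**:957–961 (1967).

[11] S. He, H.-K. Xu, Q.-L. Dong and N. Mei, *Convergence analysis of the Halpern iteration with adaptive anchoring parameters*, Mathematics of Computation, **93**:327–345 (2024).

[12] A. Imakura, R.-C. Li and S.-L. Zhang, *Locally optimal and heavy ball GMRES methods*, Japan Journal of Industrial and Applied Mathematics, **33**:471–499 (2016).

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, **12**:747–756 (1976).

[14] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optimization Letters, **15**:405–418 (2021).

[15] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, Journal of Complexity, **8**:153–175 (1992).

[16] G. Petrova, *Rescaled pure greedy algorithm for Hilbert and Banach spaces*, Applied and Computational Harmonic Analysis, **41**:852–866 (2016).

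[17] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM Journal on Scientific and Statistical Computing, **7**:856–869 (1986).

[18] G. Starke, *Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems*, Numerische Mathematik, **78**:103–117 (1997).

[19] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, International Conference on Machine Learning, 2021.

## Appendix. Proofs

### Theorem 1

*Proof.* There are five parts. Scale the system so $\nu=1$ and $\|y\|=1$. The residuals under discussion may be assumed nonzero.

*Part 1.* Write $s_n=\|r_n\|^2$, $\delta_n=s_n-s_{n+1}\ge0$ and $w_n=Ax_n=y-r_n$. Minimization over a linear space makes $r_n\perp w_n$ for $n\ge1$. Hence
$$y^*r_n=s_n\le1,\qquad y^*w_n=\|w_n\|^2=1-s_n .$$
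For $\beta>0$ let $h=(A^*+\beta I)^{-1}y$. Then
$$|h^*y|\le G,\qquad \beta\|h\|^2\le\operatorname{Re}h^*y\le G,\qquad h^*Ar_n=s_n-\beta h^*r_n. \tag{1}$$
The component of $w_n$ orthogonal to $y$ has squared norm $(1-s_n)-(1-s_n)^2=s_n\|w_n\|^2$. Every multiple $v$ of $w_n$ therefore satisfies
$$|h^*v|\le\left(G+\sqrt{s_n}\,\|h\|\right)\|v\|. \tag{2}$$

*Part 2.* Consider a step of un-gmres(1) with $n\ge1$. Split $Ar_n=q+v$, where $v$ is a multiple of $w_n$ and $q\perp w_n$. Then $r_n^*q=r_n^*Ar_n\ne0$, and
$$r_{n+1}=r_n-\alpha q,\qquad \alpha=\frac{q^*r_n}{\|q\|^2},\qquad \delta_n=|\alpha|^2\|q\|^2 .$$
Put $a_n=\operatorname{Re}\alpha$. Since $\nu=1$,
$$a_n\ge\frac{\|Ar_n\|^2}{\|q\|^2}\ge1,\qquad \|\alpha v\|^2\le|\alpha|^2\|Ar_n\|^2\le a_n\delta_n. \tag{3}$$
By (1), the numbers $z_n=h^*Ar_n$ obey
$$z_{n+1}=(1+\alpha\beta)z_n-\delta_n-\beta h^*(\alpha v). \tag{4}$$

*Part 3.* Fix $0<\sigma\le1$, and suppose $\sigma/2<s_n\le\sigma$ for $i\le n\le j$, where $i\ge1$. Choose $\beta=\sigma/(16G)$. Then (1) gives $\sqrt{s_n}\,\|h\|\le4G$, so
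$$|z_n-s_n|\le\sigma/4,\qquad |z_n|\ge\sigma/4 .$$
Equations (2), (3) and (4) give
$$|z_{n+1}|\ge|z_n|+\frac{\beta\sigma}{4}a_n-\delta_n-5G\beta\sqrt{a_n\delta_n}.$$
Sum over $i\le n<j$, and let $t$ be the sum of these $a_n$. The $\delta_n$ sum to $s_i-s_j\le\sigma/2$, and $|z_j|-|z_i|\le s_j-s_i+\sigma/2$. By the Cauchy–Schwarz inequality,
$$\frac{\beta\sigma t}{4}-5G\beta\sqrt{\sigma t/2}\le\frac\sigma2=8G\beta .$$
Because $G\ge1$, the number $u=\sqrt{\sigma t}/G$ satisfies $u^2-10\sqrt2\,u\le32$. Thus $u^2<261$. Each $a_n$ is at least 1, so
$$j-i+1\le t+1\le262\,G^2/\sigma .$$

*Part 4.* The sequence $s_n$ is nonincreasing. Apply Part 3 to $\sigma=1,\frac12,\frac14,\ldots$ down to the interval that contains $s_n$. The reciprocals of these $\sigma$ sum to less than $2/s_n$. Therefore $n\le524\,G^2/s_n$, and (a) follows because $524<23^2$.

*Part 5.* For (b), use (1) with $\beta=\|Ar_n\|/\sqrt{s_n}$ to obtain
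$$s_n^2\le\frac G\beta\left(\|Ar_n\|+\beta\sqrt{s_n}\right)^2=4G\|Ar_n\|\sqrt{s_n}.$$
The vector $x_n+r_n$ is a candidate for $x_{n+1}$, so
$$\delta_n\ge\|r_n\|^2-\|r_n-Ar_n\|^2\ge\|Ar_n\|^2\ge\frac{s_n^3}{16G^2}.$$
Convexity gives $s_{n+1}^{-2}\ge s_n^{-2}+2\delta_n/s_n^3\ge s_n^{-2}+1/(8G^2)$. Since $s_1\le1\le G$, it follows that $s_n^2\le8G^2/n$. ∎

### Theorem 2

*Proof.* The plan is to build a model of one step, give the model a stable equilibrium, and trap the true iteration near that equilibrium. There are eight parts. The data are real, so the minimizing coefficients may be taken real. All constants, including those in $O(\cdot)$, depend only on $k$.

*Part 1.* This part defines the model. Let $\mathcal F$ be the $k$-dimensional space of real polynomials $f(X)=f_1X+\cdots+f_kX^k$. Put $\sigma=0$ if $k=1$ and $\sigma=1$ if $k\ge2$. The index of $\lambda_j$ and $W_j$ runs over $\{1,\ldots,k\}\setminus\{2\}$.

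The model's data are a number $a>0$, complex numbers $\lambda_j$ with positive real parts, and a sign $s=\pm1$. Its variables are $\tau$ and $W=(W_j)$. Let $f\in\mathcal F$ minimize
$$J(f)=2\tau^2f(a)+\sum_jW_j|1+f(\lambda_j)|^2+\sigma\left(\tfrac12f_1^2+f_1-f_2\right),$$
and with this $f$ define
$$F_j(\tau,W)=W_j|1+f(\lambda_j)|^2,\qquad V(\tau,W)=-sf_1+(1-\sigma)\tau f(a).$$
Parts 2 through 4 choose the data, and a point $(\tau_*,W_*)$ with positive entries, so that three conditions hold.

- **(M1)** The quadratic part of $J$ is positive definite at the point. Thus $f$ depends smoothly on $(\tau,W)$ nearby.
- **(M2)** $F(\tau_*,W_*)=W_*$, and there $\partial F/\partial W$ is a strict contraction in some norm $\|\cdot\|_*$. The implicit function theorem then gives a smooth curve $W(\tau)$ of fixed points.
- **(M3)** The function $V(\tau,W(\tau))$ vanishes at $\tau_*$ and has negative derivative there.

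*Part 2.* For $k=1$ take $a=1$, $\lambda_1=1+i$ and $s=1$. Then
$$f_1=-\frac{\tau^2+W}{2W},\qquad F=\frac12\left(W+\frac{\tau^4}{W}\right).$$
The fixed points are $W(\tau)=\tau^2$. At these, $\partial F/\partial W=0$ and $V=1-\tau$. The three conditions hold with $\tau_*=W_*=1$.

*Part 3.* For $k\ge2$ let
$$P(X)=\Bigl(1+X\sum_{l=1}^{k-1}10^{-l}\Bigr)\prod_{l=1}^{k-1}\bigl(1-10^{-l}X\bigr).$$
This has degree $k$ and simple roots, with $P(0)=1$ and $P'(0)=0$.

Also $(-1)^lP(3\cdot10^l)>1$ for $1\le l<k$. Indeed, the first factor is at least 4, the next $l$ are at most $-2$, and the rest have product at least $2/3$. So there are points $0<t_1<\cdots<t_k$ with
$$t_2=30,\qquad P(t_j)=(-1)^j\quad(j\ne2).$$
Take $t_1$ in $(10,30)$ and $t_j$ in $(3\cdot10^{j-2},10^{j-1})$ for $j\ge3$. Put $a=t_2$.

Let $L_1,\ldots,L_k$ be the Lagrange polynomials for these points. Interpolating $g(X)/X$ shows that every $g\in\mathcal F$ satisfies
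$$g_2-g_1=\sum_{l=1}^k\frac{L_l'(0)-L_l(0)}{t_l}\,g(t_l). \tag{5}$$
The coefficient of $g(t_l)$ has sign $(-1)^l$, because $L_l(0)$ has sign $(-1)^{l-1}$ and $L_l'(0)/L_l(0)<0$.

Now choose $\lambda_j$ near $t_j$ with $|P(\lambda_j)|=1$. There are infinitely many choices in any neighborhood, by the open mapping theorem. Define real linear functionals on $\mathcal F$ by
$$R_j(g)+iI_j(g)=g(\lambda_j)/P(\lambda_j).$$
The choice can be made to have three properties.

(i) The functionals $g(a)$ and $R_j(g)$ are a basis for the dual of $\mathcal F$, and there are positive $\tau_*$ and $W_{*j}$ with
$$g_2-g_1=2\tau_*^2g(a)+2\sum_jW_{*j}R_j(g).$$

(ii) The functionals $g_1$ and $R_j(g)$ are a basis.

(iii) The functionals $g_1$ and $I_j(g)$ are a basis.

When $\lambda_j=t_j$, the independence in (i) and (ii) follows by counting zeros, and the positivity follows from (5). Both properties persist in small neighborhoods.

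For (iii), choose the $\lambda_j$ one at a time in those neighborhoods. At each stage take $g\ne0$ annihilated by $g\mapsto g_1$ and by the $I_j$ already chosen. It suffices to show that $g/P$ is real at only finitely many points with $|P|=1$.

Otherwise the polynomials
$$g(X)P(Y)-g(Y)P(X)\qquad\text{and}\qquad P(X)P(Y)-1$$
have infinitely many common zeros $(\lambda,\bar\lambda)$. The second is irreducible. This follows from Eisenstein's criterion for the prime $Y-10$, applied to its coefficients in $X$ in reverse order; those coefficients have no common factor. By Bézout's theorem the second polynomial divides the first. The degrees in $X$ and $Y$ make the quotient constant, and $X=Y=10$ makes it zero. Then $g/P$ is constant, and $g(0)=0$ forces $g=0$, a contradiction.

*Part 4.* This part verifies the conditions for $k\ge2$. Property (ii) gives (M1). The minimizer $f$ is characterized by
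$$2\tau^2g(a)+2\sum_jW_j\operatorname{Re}\left[\overline{(1+f(\lambda_j))}\,g(\lambda_j)\right]+f_1g_1+g_1-g_2=0\quad\text{for all }g\in\mathcal F.$$
By (i), the solution at $(\tau_*,W_*)$ is $f=P-1$. Hence $F=W_*$ and $V=0$ there.

Let dots denote first variations at this point. Then
$$4\tau_*\dot\tau\,g(a)+2\sum_j\dot W_jR_j(g)+2\sum_jW_{*j}\left[R_j(\dot f)R_j(g)+I_j(\dot f)I_j(g)\right]+\dot f_1g_1=0, \tag{6}$$
$$\dot F_j=\dot W_j+2W_{*j}R_j(\dot f).$$
By (i) and (6), $\dot f=0$ only if $\dot\tau=0$ and $\dot W=0$.

Define $\|\dot W\|_*^2=\sum_j\dot W_j^2/W_{*j}$. When $\dot\tau=0$, equation (6) with $g=\dot f$ yields
$$\|\dot F\|_*^2=\|\dot W\|_*^2-4\sum_jW_{*j}I_j(\dot f)^2-2\dot f_1^{\,2}.$$
By (iii) this is less than $\|\dot W\|_*^2$ whenever $\dot W\ne0$. That proves (M2).

Along the curve of fixed points take $\dot\tau=1$. Then $\dot f\ne0$, and $\dot F=\dot W$ makes every $R_j(\dot f)$ vanish. So $\dot f_1\ne0$ by (ii). Choosing $s$ to be the sign of $\dot f_1$ proves (M3).

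*Part 5.* This part defines the system. A small constant $d>0$ will be fixed in Part 7. Let
$$0<\epsilon\le d^4,\qquad 0<\theta\le d^4\epsilon^2,\qquad \mu=\theta^2-i\theta.$$
Put $h=\theta$ if $k=1$ and $h=\epsilon\theta$ if $k\ge2$, and put $\gamma=\epsilon^2\theta/h$. In both cases
$$\gamma\le d^4,\qquad h\le d^4\gamma,\qquad (\epsilon\theta/h)^2=\sigma+O(d^4),\qquad h/\theta=1-\sigma+O(d^4).$$
Identify $\mathbb C$ with $\mathbb R^2$. On $\mathbb R\oplus\mathbb C\oplus\cdots\oplus\mathbb C$, with its real inner product, let
$$A=a\oplus\mu\oplus\bigoplus_j\lambda_j,\qquad y=(1,\epsilon,0,\ldots,0).$$
This matrix is real and normal, of order $\max(5,2k+1)$. Since $\operatorname{Re}(1/\mu)\ge1/2$, its $\nu$ lies between two positive constants. Therefore
$$G\le C_k\epsilon^2/\theta, \tag{7}$$
and $\chi\theta$ lies between two positive constants.

Write a residual as $r=(h\tau,\ \epsilon z,\ (h\eta_j))$. Put $w=y-r$, $W_j=|\eta_j|^2$ and $\Phi=|z|^2-\operatorname{Re}z$. The condition $r\perp w$, which holds after every step, is
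$$\epsilon^2\Phi=h\tau-h^2\Bigl(\tau^2+\sum_jW_j\Bigr). \tag{8}$$
Let $z_*=(1+is)/2$. Call $r$ *trapped* if (8) holds and
$$|\tau-\tau_*|\le d,\qquad \|W-W(\tau)\|_*\le d^2,\qquad |z-z_*|\le d^3 .$$

*Part 6.* This part compares a step from a trapped residual with the model. The candidates for the next residual are
$$r'=r+f(A)r+bw,\qquad f\in\mathcal F,\quad b\in\mathbb R .$$
Here $\|w\|^2=1+O(d^4)$. The $\mu$ block contributes $O(\epsilon^2\theta)\|f\|=O(h\gamma)\|f\|$ to $\langle w,f(A)r\rangle$, and the $\lambda_j$ blocks contribute $O(h^2)\|f\|$. So the best $b$ for a given $f$ is
$$b=-\frac{\langle w,f(A)r\rangle}{\|w\|^2}=-h\left(\tau f(a)+O(d^4)\|f\|\right).$$
With this $b$,
$$\begin{aligned}\frac{\|r'\|^2-\|r\|^2}{h^2}={}&\tau^2\left(2f(a)+f(a)^2\right)-\frac{b^2\|w\|^2}{h^2}+\sum_jW_j\left(|1+f(\lambda_j)|^2-1\right)\\&+\frac{\epsilon^2|z|^2}{h^2}\left(|1+f(\mu)|^2-1\right).\end{aligned}$$
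This is a quadratic polynomial in the coefficients of $f$. The terms $\tau^2f(a)^2$ cancel to leading order. Also, coefficient by coefficient,
$$|1+f(\mu)|^2-1=\theta^2(f_1^2+2f_1-2f_2)+O(\theta^3),$$
where $f_2=0$ if $k=1$. Since $|z|^2=\frac12+O(d^3)$, the quadratic agrees with $J(f)-\sum_jW_j$ up to $O(d^3)$ in each coefficient. By (M1), for small $d$ the true minimizer is within $O(d^3)$ of the model's.

Now $\eta_j'=(1+f(\lambda_j)-b)\eta_j$ and $b=O(h)$. It follows that
$$\|r\|^2-\|r'\|^2=O(h^2),\qquad \tau'=O(1),\qquad W'=F(\tau,W)+O(d^3). \tag{9}$$
Next,
$$z'-z=f(\mu)z+b(1-z)=-i\theta f_1z_*-h\tau f(a)(1-z_*)+O(\theta d^3).$$
Since $\Phi'-\Phi=\operatorname{Re}[(2\bar z-1)(z'-z)]+|z'-z|^2$ and $2\bar z_*-1=-is$,
$$\Phi'-\Phi=\tfrac12\left(-s\theta f_1+h\tau f(a)\right)+O(\theta d^3).$$
Equation (8) for both residuals now gives
$$\tau'-\tau=\frac{\epsilon^2}{h}(\Phi'-\Phi)+O(h)=\frac\gamma2\left(V(\tau,W)+O(d^3)\right). \tag{10}$$

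*Part 7.* Choose $r_0$ with $\tau=\tau_*$, $W=W_*$ and $|z|^2=\frac12$. Determine $\operatorname{Re}z$ from (8), and give $\operatorname{Im}z$ the sign $s$. Then $z=z_*+O(d^4)$, so $r_0$ is trapped. Let $x_0=A^{-1}(y-r_0)$.

The claim is that, for small enough $d$, the residual $r_n$ is trapped whenever
$$n\le d^4\epsilon^2/h^2. \tag{11}$$
Suppose all the earlier residuals are trapped, and write $r=r_{n-1}$, $r'=r_n$. By (M3) and (10), there is a constant $c>0$ with
$$|\tau'-\tau_*|\le(1-c\gamma)d+O(\gamma d^2)\le d .$$
By (M2), (9) and $\tau'-\tau=O(d^4)$, there is a constant $\rho<1$ with
$$\|W'-W(\tau')\|_*\le\rho d^2+O(d^3)\le d^2 .$$
Finally, (9) and (11) give
$$\|r_n\|^2=\epsilon^2\left(\tfrac12+O(d^4)\right), \tag{12}$$
so $|z'|^2=\frac12+O(d^4)$. Equation (8) gives $\Phi'=O(d^4)$, so $\operatorname{Re}z'=\frac12+O(d^4)$ as well. The imaginary part cannot change sign in a move of size $O(\theta)$. Thus $|z'-z_*|=O(d^4)\le d^3$.

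None of the constants depends on $n$, $d$, $\epsilon$ or $\theta$. One sufficiently small $d$ therefore completes the induction.

*Part 8.* By (12), $\|r_n\|\ge\frac\epsilon2\|y\|$ and $\|r_n\|>\frac12\|r_0\|$ throughout the range (11).

Put $\Gamma_k=C_k/d^4$. Given $\Gamma\ge\Gamma_k$, take $\theta=C_k\epsilon^2/\Gamma$. This is admissible, and $G\le\Gamma$ by (7). The range (11) becomes
$$n\le\frac{d^4\Gamma^2}{C_k^2\,\epsilon^2}\quad(k=1),\qquad n\le\frac{d^4\Gamma^2}{C_k^2\,\epsilon^4}\quad(k\ge2).$$
The largest $\epsilon\le d^4$ that satisfies this inequality gives the displayed bounds of the theorem.

For the last assertion, fix $\epsilon=d^4$ and let $\theta\to0$. Then $\chi$ has order $1/\theta$, and the range (11) has order $1/\theta^2$. ∎

### Theorem 3

*Proof.* There are four parts. The monotonicity in Part 3 is a device of Forsythe [8]; see [3] for recent work on the limiting behavior of restarted methods.

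*Part 1.* For $n<N$, the residuals available to unrestarted gmres are the combinations of $e_1,\ldots,e_{n+1}$ whose coefficients sum to 1. The smallest is
$$r_n=\frac{e_1+\cdots+e_{n+1}}{n+1}.$$
The residuals available to the next step of un-gmres(1) form the affine hull of $y$, $r_n$ and $Sr_n$. For $n+1<N$ this hull contains the optimal residual
$$r_{n+1}=\frac{y+(n+1)Sr_n}{n+2}.$$
The methods therefore agree by induction. Finally $Ar_{N-1}=2y/N$, so $r_N=0$.

*Part 2.* Now consider gmres($k$). The hypothesis on $nk$ implies $N>k+1$. The eigenvalues of $S$ are $e^{2i\phi}$, where $\phi$ runs over the $N$ odd multiples of $\pi/2N$ in $(-\pi/2,\pi/2]$. Each carries squared weight $1/N$ in $y$. Put $u=\sin^2\phi$ and $l=\lfloor k/2\rfloor$. Let $\omega=1$ for even $k$ and $\omega=\cos\phi$ for odd $k$.

A step multiplies the residual by $Q(S)$, where $Q$ is real, $\deg Q\le k$ and $Q(1)=1$. The reversed polynomial $X^kQ(1/X)$ has the same modulus on the unit circle. By averaging, $Q$ may be taken equal to its reverse. Such polynomials are exactly those of the form
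$$Q(e^{2i\phi})=e^{ik\phi}\,\omega\,p(u),$$
with $p$ real, $\deg p\le l$ and $p(0)=1$.

*Part 3.* In this part, inner products and norms of real functions of $\phi$ are given by $(f,g)=\frac1N\sum_\phi u\,fg$. Let $g_0=1$ and $g_{n+1}=\omega\pi_n(u)g_n$, where $\pi_n$ is monic of degree $l$ and minimizes $\|g_{n+1}\|$. Then $g_{n+1}$ is orthogonal to $\omega q(u)g_n$ whenever $\deg q<l$. Hence
$$\|g_{n+1}\|^2=(g_{n+1},\,\omega\pi_{n+1}g_n)=(g_{n+2},g_n)\le\|g_{n+2}\|\,\|g_n\|.$$
The functions $\sin((j+1)\phi)/\sin\phi$, for nonnegative $j=k,k-2,\ldots$, are orthogonal with squared norm $\frac12$ because $N>k+1$. So $g_1=\pm2^{-k}\sin((k+1)\phi)/\sin\phi$. Also $\|g_0\|^2=\frac12$. By induction no $g_n$ vanishes, and
$$\|g_{n+1}\|\ge2^{-k}\|g_n\|\quad\text{for all }n .$$

Thus $\pi_n$ is an orthogonal polynomial for a measure on $(0,1]$ with more than $l$ points of support, and its zeros lie in $(0,1)$. Let $\zeta$ be one of them, and write $g_{n+1}=(u-\zeta)v$ by removing that factor from $\pi_n$. Then $g_{n+1}\perp v$, and $|v|\le|g_n|$ pointwise. Therefore
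$$\|g_{n+1}\|^2\le\|uv\|^2\le(uv,v)=\zeta\|v\|^2\le\zeta\|g_n\|^2 .$$
So every zero of every $\pi_n$ is at least $4^{-k}$.

The orthogonality conditions on $\pi_n$ are the normal equations for the polynomial $p$ of Part 2. By induction, the step from $r_n$ to $r_{n+1}$ uses $p=\pi_n/\pi_n(0)$.

*Part 4.* Where $u\le4^{-k}$, each step has $|\omega p(u)|^2\ge(1-4^ku)^k$. Put $\phi_0=1/(2^k\sqrt{2nk})$. After $n$ steps, each component with $|\phi|\le\phi_0$ retains at least the fraction $1-nk4^k\phi^2\ge\frac12$ of its squared size.

The hypothesis makes $R=2N\phi_0/\pi\ge1$. The number of such components is the number of odd integers in $[-R,R]$, which is at least $2R/3$. Hence
$$\|r_n\|^2\ge\frac{R}{3N}=\frac{\sqrt2}{3\pi\,2^k\sqrt{nk}}\ge\frac1{7\cdot2^k\sqrt{nk}}.\qquad∎$$

### Theorem 4 and Its Corollary

*Proof.* Let tildes denote the enlarged system. Its matrix has positive definite Hermitian part, and $\tilde\nu=\nu_0$. For every $\beta>0$,
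$$|\tilde y^*(\tilde A+\beta I)^{-1}\tilde y|\le\|A^{-1}\|\,\|r\|^2+\nu_0M^2\le2\nu_0M^2 .$$
Thus $\tilde G\,\|\tilde y\|\le2M^2/\|\tilde y\|\le2M$, and Theorem 1(a) gives $\|\tilde r_n\|\le46M/\sqrt n$. Also $\|\tilde r_n\|\le\|\tilde r_0\|=\|r\|$. The first block of $\tilde r_n$ is $y-A(x+u_n)$, which proves the theorem.

For the corollary let $C=B-B^2/2$, a polynomial of extragradient type. Then
$$C^{-1}=B^{-1}+(2I-B)^{-1},\qquad \|C^{-1}\|\le\kappa+1\le2\kappa .$$
For a unit vector $v$, put $c=\operatorname{Re}v^*Bv\ge0$. Then
$$\|(2I-B)v\|^2\le5-4c\le3\operatorname{Re}v^*(2I-B)v .$$
So the Hermitian part of $(2I-B)^{-1}$ is at least $\frac13I$. That of $B^{-1}$ is positive semidefinite. Hence $C$ satisfies the hypotheses of the theorem with $\nu_0=\frac13$ and $\chi_0=6\kappa$.

Write $C=AQ(A)$ with $\deg Q<2k$. The theorem finds $u$ with $\|r-Cu\|\le\frac12\|r\|$ in $O(\kappa)$ steps, each with one multiplication by $C$. The vector $x+Q(A)u$ has residual $r-Cu$. ∎

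### The Proposition

*Proof.* Let $u_0,\ldots,u_n$ be the Chebyshev extreme points of $[\chi^{-2},1]$, and let $\ell_j$ be the values at 0 of their Lagrange polynomials. These alternate in sign, so
$$\Lambda=\sum_j|\ell_j|=T_n\!\left(\frac{\chi^2+1}{\chi^2-1}\right)\le\left(\frac{\chi+1}{\chi-1}\right)^n,$$
where $T_n$ is the Chebyshev polynomial.

Let $U$ be diagonal with entries $e^{\pm2i\phi_j}$, where $\sin^2\phi_j=u_j$. Give $y$ squared components $|\ell_j|/2\Lambda$ at both entries of each pair, so $\|y\|=1$. The matrix $A=I-U$ has $\nu=\frac12$, $\|A\|=2$ and $\|A^{-1}\|=\chi/2$.

Every residual in question is $Q(U)y$ with $\deg Q\le n$ and $Q(1)=1$. The average of the two values $|Q(e^{\pm2i\phi})|^2$ is a polynomial $q(\sin^2\phi)$ of degree at most $n$. It is nonnegative on $[0,1]$, and $q(0)=1$. Therefore
$$1=\sum_j\ell_jq(u_j)\le\sum_j|\ell_j|\,q(u_j)=\Lambda\,\|Q(U)y\|^2.\qquad∎$$
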